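\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Climb}{\mathbf{Climb}}
\newcommand{\Cut}{\mathbf{Cut}}
\newcommand{\X}{\bar{\mathcal X}}
\newcommand{\Cc}{\mathcal C}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B}
\newcommand{\tr}{\mathrm{tr}}

\title{The minimax rate of deterministic, convex, zeroth-order optimisation under bounded noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimisation of a convex function on a convex body of $\R^d$ from $n$ evaluations, each corrupted by an arbitrary error of size at most $\zeta$. With a polynomial budget, randomised algorithms reach a regret of order $d\zeta$. We show that for deterministic algorithms and small $\zeta$, the minimax regret is $\zeta(d/\log n)^2$ up to absolute constants. This holds on every convex body, and for all budgets between $\mathrm{poly}(d/\zeta)$ and $e^{\sqrt d}$. In particular, a deterministic algorithm needs $\exp(\Theta(\sqrt d))$ queries to match what a randomised one does in polynomial time, although randomisation brings essentially nothing when the evaluations are exact. We also obtain the minimax regret for Lipschitz functions at every noise level, and the precision that a membership oracle must have for deterministic linear optimisation. Our algorithm is a center of gravity method which reweights the remaining candidates until the function is almost affine around their barycenter.
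\end{abstract}

\section{Introduction}

Let $\X\subset\R^d$ be a convex body, namely a compact convex set with non-empty interior, and let $\mathcal F(\X)$ be the class of convex functions $f:\X\to[0,1]$. A learner knows $\X$ and a noise level $\zeta\in(0,1]$. She sequentially queries at most $n$ points of $\X$, and at a point $x$ she observes $F(x)$, where $F$ is an arbitrary function such that
$$|F(x)-f(x)|\le\zeta\qquad\text{for all }x\in\X.$$
She then outputs $\hat x\in\X$, and suffers the (simple) \textit{regret} $f(\hat x)-f^*$, where $f^*=\inf_{\X}f$. For a class $\mathcal F$ we write
$$\mathcal R_n(\mathcal F,\zeta)=\inf_{\text{deterministic learners}}\ \sup_{f\in\mathcal F}\ \sup_{F}\ \big[f(\hat x)-f^*\big].$$
The question is by how much the dimension amplifies the noise.

For exact evaluations, the deterministic method of Protasov~\cite{protasov} uses of order $d^2$ queries, up to logarithmic terms. This is optimal~\cite{kerger}, even among randomised methods~\cite{zhang}. For errors of size $\zeta$, \textit{randomised} learners are also well understood. Simulated annealing has a regret of order $d\zeta$ in polynomial time~\cite{belloni}. For Lipschitz functions on the unit ball, the best regret with a polynomial budget is $\min\{(\sqrt d\,\zeta)^{1/2},d\zeta\}$ up to logarithmic terms~\cite{risteski}, see also~\cite{singer}. Much less is known about deterministic learners. The construction of Nemirovski and Yudin~\cite[Chapter 9]{ny} is deterministic and tolerates errors, and so is the classical reduction of optimisation to weak membership~\cite[Section 4.3]{gls}, but both lose a large power of $d$. We are not aware of any lower bound beyond the one for randomised learners.

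The question also arises for independent centered noise. There, one can average repeated queries and give the resulting confidence intervals to a method that tolerates bounded errors, as in~\cite{agarwal}. The best rates are however obtained by random smoothing. Carpentier~\cite{carpentier} obtained the regret $d^2/\sqrt n$ with a center of gravity method, and an online Newton method gives $d^{1.5}/\sqrt n$~\cite{fokkema}. The exponent was recently lowered to about $1.354$~\cite{cubic}, and the best lower bound is $d^{1.25}/\sqrt n$~\cite{rajaraman}. One may ask whether such rates could be obtained from confidence intervals alone.

In this paper, we determine the deterministic minimax regret up to absolute constants. Write $\kappa=d/\log n$, and let $\mathcal F_{\mathrm{Lip}}$ be the class of $1$-Lipschitz convex functions from the unit ball to $[0,1]$. For $\mathrm{poly}(d/\zeta)\le n\le e^{\sqrt d}$, we prove in Theorem~\ref{thm:minimax} that
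$$\mathcal R_n(\mathcal F(\X),\zeta)\asymp\kappa^2\zeta
\qquad\text{and}\qquad
\mathcal R_n(\mathcal F_{\mathrm{Lip}},\zeta)\asymp\min\big\{1,\ (\kappa\zeta)^{1/3},\ \kappa^2\zeta\big\},$$
where the first statement holds for every convex body as soon as $\zeta\le d^{-4}$. So with a polynomial budget, the amplification factor of deterministic methods is the square of that of randomised methods. Our range of budgets extends to the point where deterministic methods catch up, which happens only at $n=\exp(\Theta(\sqrt d))$. This exponential gap is an analogue, for optimisation, of the gap between deterministic and randomised volume computation~\cite{elekes,bf,dfk}. Our lower bound also shows that confidence intervals alone cannot improve on the rate $d^2/\sqrt n$, up to logarithmic terms. We do not settle the minimax rate for independent noise, and we leave open the sharp rate over $\mathcal F(\X)$ for budgets beyond $e^{\sqrt d}$.

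Our starting point is an idea of~\cite{carpentier}: before cutting, move \textit{uphill} from the center of gravity until the function is well behaved. This is an algorithmic relative of the smooth variational principle~\cite{bp}. Points where a convex function is almost affine are also used in~\cite{lsv}, where they are found at random. Two further ingredients give the sharp rate. We climb in the space of weights on the candidates rather than in $\R^d$, so that we can move far from the barycenter and still discard many candidates. We also replace random smoothing by a finite set of directions adapted to these weights. Section~\ref{sec:prel} contains the geometric tools, Section~\ref{sec:alg} the algorithms, and Section~\ref{sec:low} the lower bound and the minimax rates. The proofs are gathered in Section~\ref{sec:proofs}.

\section{Preliminary results and notations}\label{sec:prel}

Write $\|\cdot\|$ for the Euclidean norm, and $\B(\rho)$ for the closed ball of center $0$ and radius $\rho$. The letters $c,C$ denote positive absolute constants, whose values may change from line to line. For a finite set $V=-V\subset\R^d$, write $\|\cdot\|_V$ for the norm on $\mathrm{span}(V)$ whose unit ball is $\mathrm{conv}(V)$.

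A convex body $K$ is in \textit{John position} if $\B(1)$ is its inscribed ellipsoid of largest volume. This can always be achieved by an affine map. John's theorem (see~\cite[Lecture 3]{ball}) states that then $K\subset\B(d)$, and that there are at most $d(d+3)/2$ unit vectors $v_i$, and weights $c_i>0$, such that
\begin{equation}\label{eq:john}
\sum_ic_iv_i=0,\qquad\sum_ic_iv_iv_i^\top=I,\qquad\langle x,v_i\rangle\le1\ \text{ for all }x\in K\text{ and all }i.
\end{equation}

\subsection{Flat points and lower bounds on the function}

Let $V=-V$ be finite and non-empty, and let $z+V\subset\X$. We say that $z$ is \textit{$(V,\beta)$-flat} if
$$F(z+v)+F(z-v)-2F(z)+4\zeta\le\beta\qquad\text{for all }v\in V.$$
A vector $g\in\mathrm{span}(V)$ is an \textit{admissible slope} at $z$ if $\langle g,v\rangle\le F(z+v)-F(z)+2\zeta$ for all $v\in V$. Both notions involve only observed values.

\begin{lemma}\label{lem:flat}
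Let $z$ be $(V,\beta)$-flat. The restriction of $f$ to $\X\cap(z+\mathrm{span}(V))$ has a sub-gradient $s\in\mathrm{span}(V)$ at $z$, and $s$ is an admissible slope. Any admissible slope $g$ satisfies $|\langle g-s,u\rangle|\le\beta\|u\|_V$ on $\mathrm{span}(V)$. In particular, for all $x\in\X\cap(z+\mathrm{span}(V))$,
\begin{equation}\label{eq:L}
f(x)\ge L(x):=F(z)-\zeta+\langle g,x-z\rangle-\beta\|x-z\|_V.
\end{equation}
\end{lemma}

We would like the vectors of $V$ to be long, so that $\|x-z\|_V$ is small for most candidates $x$. But flat points are harder to find when these vectors are long. The next subsection provides the right compromise.

\subsection{Directions adapted to a weighted set of candidates}

Let $\Cc\subset\X$ be a finite set with at least two points. Write $\E$ for the uniform average over $x\in\Cc$, and $\|\phi\|_\Cc=(\E\phi^2)^{1/2}$ for $\phi:\Cc\to\R$. A \textit{weighting} is a function $p:\Cc\to(0,\infty)$ with $\E p=1$. Its barycenter is $z(p)=\E[p(x)x]$.

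\begin{lemma}\label{lem:frame}
Let $p$ be a weighting and let $1\le k\le d$ be an integer. There are a set $W=-W$ of at most $2d\,3^k$ vectors, with $\mathrm{span}(W)=\mathrm{span}(\Cc-\Cc)$, and functions $\delta_w:\Cc\to\R$ with $\delta_{-w}=-\delta_w$, such that for all $w\in W$
$$\E\delta_w=0,\qquad\E[\delta_w(x)x]=w,\qquad|\delta_w|\le p,\qquad\|\delta_w\|_\Cc^2\le\|p\|_\Cc^2/k,$$
and such that
$$\E\big[p(x)\,\|x-z(p)\|_W\big]\le10d.$$
\end{lemma}

We fix one such set for each $p$, and call it $W(p)$. For $0<t<1$, the function $p+t\delta_w$ is a weighting with barycenter $z(p)+tw$. The lemma says that with exponentially many directions in $k$, such a move changes the weights by only $t/\sqrt k$ in relative norm. Nothing is assumed on $\Cc$. This matters, because discarding candidates according to~\eqref{eq:L} destroys convexity. The proof maximises a determinant, in the manner of Lewis' change of density~\cite{lewis} and of $M$-estimators of location and scatter~\cite{maronna}, but with separate weights for each block of $k$ coordinates.

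\section{Algorithm}\label{sec:alg}

The algorithm maintains a finite set $\Cc$ of candidates, and relies on two sub-routines:
\begin{itemize}
\item $\Climb$ finds either a flat point, or a point where $F$ is significantly larger;
\item $\Cut$ calls $\Climb$ until it obtains a weighting with a flat barycenter, and then discards the candidates where the lower bound~\eqref{eq:L} is large.
\end{itemize}

\subsection{Part 1: finding a flat point}

We describe $\Climb$ abstractly, as we use it in several settings. It moves between \textit{states}. A state $\omega$ has a position $z(\omega)\in\X$ and a penalty $\Phi(\omega)\ge0$, and the initial state satisfies $\Phi(\omega_0)=0$. Every state with $\Phi(\omega)\le1$ has a finite symmetric set of steps $V(\omega)$. For each $v\in V(\omega)$, it has a neighbour $\omega^v$ with position $z(\omega)+v$. We require that, for some $\lambda>0$,
\begin{equation}\label{eq:pen}
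\Phi(\omega^v)+\Phi(\omega^{-v})-2\Phi(\omega)\le2\lambda.
\end{equation}
Given $\Delta>0$, the routine performs a local ascent on $G(\omega)=F(z(\omega))-\Delta\Phi(\omega)$.

\begin{algorithm}[ht]
\caption{$\Climb$}
\begin{algorithmic}[1]
\Require $(\omega_0,\Phi,\lambda,\Delta)$, where $F(z(\omega_0))$ is already known
\State $\omega\gets\omega_0$
\While{$F(z(\omega))\le F(z(\omega_0))+\Delta$}
\State Query $z(\omega)+v$ for all $v\in V(\omega)$
\If{$G(\omega^v)\ge G(\omega)+\lambda\Delta$ for some $v\in V(\omega)$}
\State $\omega\gets\omega^v$, for the first such $v$
\Else
\State \textbf{return} $(\omega,\text{flat})$
\EndIf
\EndWhile
\State \textbf{return} $(\omega,\text{high})$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:climb}
$\Climb$ makes at most $(1+1/\lambda)\max_\omega|V(\omega)|$ queries. The returned state $\omega$ has penalty at most $1$, or is a neighbour of such a state, and $F(z(\omega))\ge F(z(\omega_0))$. If it is labelled flat, then $z(\omega)$ is $(V(\omega),4\lambda\Delta+4\zeta)$-flat.
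\end{lemma}

\subsection{Part 2: routine for discarding candidates}

Fix an integer $1\le k\le\sqrt d$, and set for $j\ge0$
$$\epsilon=\frac{2^{16}d^2\zeta}{k^2},\qquad k_j=2^{-j}k,\qquad t_j=\frac{kk_j}{320d},\qquad\lambda_j=\frac{2t_j^2}{kk_j}.$$
The routine $\Cut$ works in stages. In stage $j$, which starts from a weighting $p_j$, the states are the weightings of $\Cc$ and their positions are their barycenters. The steps at $p$ are $V(p)=t_jW(p)$, and the neighbour attached to the step $t_jw$ is $p+t_j\delta_w$. This is a weighting because $t_j<1$, which is where we use $k\le\sqrt d$. The penalty is
$$\Phi_j(p)=\frac1{k_j}\log\Big(1+\frac{\|p-p_j\|_\Cc^2}{\|p_j\|_\Cc^2}\Big).$$

\begin{algorithm}[ht]
\caption{$\Cut$}
\begin{algorithmic}[1]
\Require a non-empty finite set $\Cc\subset\X$
\State Query the barycenter of $\Cc$. Let $b$ be the smallest value of $F$ seen so far, and $\ell=b-\epsilon$
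\State If $|\Cc|=1$, \textbf{return} $\emptyset$. Otherwise set $p_0\equiv1$
\For{$j=0,1,2,\dots$}
\State Set $\Delta_j=F(z(p_j))-\ell$, run $\Climb(p_j,\Phi_j,\lambda_j,\Delta_j)$ and collect $p$
\If{$p$ is labelled high}
\State $p_{j+1}\gets p$
\Else
\State Take an admissible slope at $z(p)$, and form $L$ as in~\eqref{eq:L} with $\beta=4\lambda_j\Delta_j+4\zeta$
\State \textbf{return} $\{x\in\Cc:L(x)\le\ell\}$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The height $\Delta_j$ at least doubles from one stage to the next. The noise is then relatively smaller, so that we can afford shorter steps and a stiffer penalty. This is why no logarithmic factor appears in the regret.

\subsection{Part 3: final algorithm}

The main algorithm proceeds as follows.
\begin{enumerate}
\item Put $\X$ in John position, and let $\Cc$ be a maximal $\zeta/2$-separated subset of $\X$.
\item While $\Cc\neq\emptyset$, replace $\Cc$ by $\Cut(\Cc)$.
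\item Return the queried point $\hat x$ where $F$ is smallest.
\end{enumerate}
If $\epsilon>1$, it returns an arbitrary point instead.

\begin{theorem}\label{thm:main}
Let $\X$ be any convex body and let $1\le k\le\sqrt d$ be an integer. For any $f\in\mathcal F(\X)$, this deterministic algorithm makes at most $Ce^{4k}(d/\zeta)^8$ queries, and
$$f(\hat x)-f^*\le2^{17}\Big(\frac dk\Big)^2\zeta.$$
\end{theorem}

This algorithm handles exponentially many candidates, so it is not computationally efficient. When a regret of order $d^2\zeta$ is enough, one can instead run $\Climb$ directly in $\R^d$, along the vectors $v_i$ of~\eqref{eq:john}, inside the method of inscribed ellipsoids~\cite{tke}. The only computations are then those of John ellipsoids with their contact points, and of linear programs. The budget also becomes polylogarithmic in $1/\zeta$.

\begin{theorem}\label{thm:john}
For any convex body $\X$, there is a deterministic algorithm that makes at most $Cd^5\log^6(2/\zeta)$ queries and satisfies $f(\hat x)-f^*\le2^{26}d^2\zeta$ for any $f\in\mathcal F(\X)$.
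\end{theorem}

For Lipschitz functions and larger noise, it is better to combine $\Climb$ with projected sub-gradient descent.

\begin{theorem}\label{thm:lip}
For any integer $1\le k\le d$, there is a deterministic algorithm that makes at most $Cd\,3^k/\zeta^2$ queries and satisfies $f(\hat x)-f^*\le C(d\zeta/k)^{1/3}$ for any $f\in\mathcal F_{\mathrm{Lip}}$.
\end{theorem}

These two variants are specified in Subsections~\ref{sec:pjohn} and~\ref{sec:plip}. We did not try to optimise the constants, nor the polynomial factors in the budgets.

\section{Lower bound and minimax rates}\label{sec:low}

For the lower bound, all queries are answered according to one fixed bowl $q$. Afterwards, we choose a direction that is almost orthogonal to all differences of queried points, and tilt the tangent planes of $q$ in this direction. The curvature of the bowl absorbs the first-order effect of the tilt at the other queried points. Only a second-order effect has to be hidden in the noise, which explains the square in the rate.

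\begin{proposition}\label{prop:low}
Let $N\ge1$, $\theta=2\sqrt{\log(N+1)/d}$, $\epsilon>0$ and $4\theta\le\rho\le1$. There is a function $q:\R^d\to[\epsilon,\infty)$ with the following property. For any $x_1,\dots,x_N\in\R^d$, there is a convex, $(8\epsilon/\rho)$-Lipschitz function $f:\R^d\to[0,\infty)$ which vanishes at a unit vector and satisfies
$$q(x_i)\le f(x_i)\le q(x_i)+\epsilon\theta^2\rho^2/2\qquad\text{for all }i\le N.$$
\end{proposition}

Together with Theorems~\ref{thm:main} and~\ref{thm:lip}, this gives our main result.

\begin{theorem}\label{thm:minimax}
There are absolute constants $c,C>0$ such that the following holds. Assume that $d\ge C$ and $C(d/\zeta)^{16}\le n\le e^{\sqrt d}$, and write $\kappa=d/\log n$.
\begin{enumerate}
\item For every convex body $\X\subset\R^d$, if $\zeta\le d^{-4}$, then
$$c\,\kappa^2\zeta\le\mathcal R_n(\mathcal F(\X),\zeta)\le C\kappa^2\zeta.$$
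\item Without further condition on $\zeta$,
$$c\min\{1,(\kappa\zeta)^{1/3},\kappa^2\zeta\}\le\mathcal R_n(\mathcal F_{\mathrm{Lip}},\zeta)\le C\min\{1,(\kappa\zeta)^{1/3},\kappa^2\zeta\}.$$
\end{enumerate}
The two lower bounds hold more generally whenever $n\ge2$ and $\log(n+2)\le d/64$.
\end{theorem}

Let us comment on this result for $\zeta=d^{-4}$. For $Cd\le A\le d^2$, the number of queries that a deterministic learner needs in order to guarantee a regret $A\zeta$ is $\exp(\Theta(d/\sqrt A))$, up to a factor polynomial in $d$. Over this whole range, a randomised learner needs only polynomially many~\cite{belloni}.

Proposition~\ref{prop:low} concerns arbitrary sets of points, so it also constrains randomised learners. Applied to the queries and outputs of all seeds together, it shows that a learner with a polynomial budget and a regret of order $d\zeta$ must use at least $c\sqrt d$ random bits. It also shows that, however the points are chosen, there are observations from which no regret below $c\kappa^2\zeta$ can be certified. With independent noise of constant variance, confidence intervals at single points have width at least of order $n^{-1/2}$. So for $d^8\le n\le e^{cd}$, a guarantee that relies only on the validity of such intervals cannot be better than $d^2/(\sqrt n\log^2n)$, up to a constant.

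Finally, we obtain the precision needed to reduce linear optimisation to membership. A \textit{$\zeta$-membership oracle} for a convex body $K$ with $\B(1)\subset K\subset\B(R)\subset\R^{d+1}$ accepts the points of $K$, rejects the points outside $(1+\zeta)K$, and answers arbitrarily in between.

\begin{corollary}\label{cor:mem}
If $d^2\zeta\log^4(2R/\zeta)\le c$ and $\zeta\le1/2$, a deterministic algorithm making $\mathrm{poly}(d,\log(R/\zeta))$ calls to a $\zeta$-membership oracle finds a point of $K$ that maximises a given linear form within a factor $1+Cd^2\zeta$. If $R\ge6$, $\zeta\le d^{-4}$, $n\ge2$ and $\log(n+2)\le d/64$, no deterministic algorithm making $n$ calls guarantees a factor $1+cd^2\zeta/\log^2n$.
\end{corollary}

\section{Proofs of the results in this paper}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pmain}

The result is trivial if $\epsilon>1$, so assume $\epsilon\le1$. Note that $\zeta\le2^{-16}\epsilon$. Steps 2 to 5 concern one call of $\Cut$ with $|\Cc|\ge2$.

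\paragraph{Step 1: A near-optimal candidate.} We have $\B(1)\subset\X\subset\B(d)$. Take $x'\in\X$ with $f(x')\le f^*+\zeta/2$. By convexity, the ball
$$\mathcal X^*=(1-\zeta/2)x'+\B(\zeta/2)$$
is contained in $\X$, and $f\le f^*+\zeta$ on it. By maximality, the initial set of candidates contains a point of $\mathcal X^*$. A comparison of volumes shows that it has at most $(1+4d/\zeta)^d$ elements.

\paragraph{Step 2: The penalties satisfy~\eqref{eq:pen}.} Write $Q(p)=\|p_j\|_\Cc^2+\|p-p_j\|_\Cc^2$, so that $\Phi_j$ and $k_j^{-1}\log Q$ differ by a constant. We have $Q(p)\ge\|p\|_\Cc^2/2$. Using $\log y\le y-1$, the parallelogram identity and Lemma~\ref{lem:frame},
$$\log\frac{Q(p+t_j\delta_w)}{Q(p)}+\log\frac{Q(p-t_j\delta_w)}{Q(p)}\le\frac{2t_j^2\|\delta_w\|_\Cc^2}{Q(p)}\le\frac{4t_j^2}k.$$
Dividing by $k_j$ gives~\eqref{eq:pen} with $\lambda=\lambda_j$. So Lemma~\ref{lem:climb} applies in every stage.

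\paragraph{Step 3: The weights remain spread out.} We have $\Delta_0\ge\epsilon$ by definition of $\ell$, and $\Delta_{j+1}>2\Delta_j$ when stage $j$ ends with the label high. On the other hand $\Delta_j\le1+2\zeta+\epsilon\le3$. So every stage that is run satisfies
\begin{equation}\label{eq:stages}
2^j\epsilon\le\Delta_j\le3,
\end{equation}
and some stage ends with the label flat.

If $\Phi_j(p)\le1$, then $\|p\|_\Cc\le(1+\sqrt{e^{k_j}-1})\|p_j\|_\Cc\le2e^{k_j/2}\|p_j\|_\Cc$. Passing to a neighbour multiplies the norm by at most $2$. So stage $j$ multiplies it by at most $4e^{k_j/2}$. From now on, let $j$ be the last stage and $p$ its output. Since $\|p_0\|_\Cc=1$ and $\sum_ik_i\le2k$, we get from~\eqref{eq:stages} that
\begin{equation}\label{eq:norm}
\|p\|_\Cc\le4^{j+1}e^k\le36e^k/\epsilon^2.
\end{equation}

\paragraph{Step 4: The lower bound $L$ is large on average.} The point $z=z(p)$ is $(V,\beta)$-flat, with $V=t_jW(p)$ and $\beta=4\lambda_j\Delta_j+4\zeta$. By Lemma~\ref{lem:frame} and~\eqref{eq:stages},
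$$\beta\,\E\big[p(x)\|x-z\|_V\big]\le\frac{10d\beta}{t_j}=\frac{80d\,t_j}{kk_j}\Delta_j+\frac{40d\zeta}{t_j}=\frac{\Delta_j}4+12800\cdot2^j\,\frac{d^2\zeta}{k^2}\le\frac{\Delta_j}4+\frac{\Delta_j}5.$$
Since $z$ is the barycenter of $p$, we have $\E[p(x)\langle g,x-z\rangle]=0$ whatever the slope $g$. Moreover $F(z)\ge F(z(p_j))=\ell+\Delta_j$. Therefore
$$\E[p\,(L-\ell)]\ge\Delta_j-\zeta-\frac{9\Delta_j}{20}\ge\frac{\Delta_j}2\ge\frac\epsilon2.$$

\paragraph{Step 5: Many candidates are discarded.} Let $D=\{x\in\Cc:L(x)>\ell\}$ be the discarded set. By Lemma~\ref{lem:flat}, $L-\ell\le f-\ell\le3$ on $\Cc$. So Step 4 gives $\E[p\mathbf 1_D]\ge\epsilon/6$. By the Cauchy--Schwarz inequality and~\eqref{eq:norm},
$$\frac{|D|}{|\Cc|}\ge\frac{\epsilon^2}{36\|p\|_\Cc^2}\ge36^{-3}\epsilon^6e^{-2k}.$$

\paragraph{Step 6: Budget and regret.} By Steps 1 and 5, the set $\Cc$ is empty after at most $Ce^{2k}\epsilon^{-6}d\log(1+4d/\zeta)$ calls of $\Cut$. We have $1/\lambda_j=51200\cdot2^jd^2/k^2$. So by Lemma~\ref{lem:climb} and~\eqref{eq:stages}, one call makes at most $Cd^33^k/\epsilon$ queries. As $\epsilon\ge\zeta$, the total is at most $Ce^{4k}(d/\zeta)^8$.

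Any discarded point satisfies $f(x)>\ell=b-\epsilon$, for the value of $b$ at that time. This follows from Lemma~\ref{lem:flat} when $|\Cc|\ge2$, and from $f(x)\ge b-\zeta$ when $|\Cc|=1$. A point of $\mathcal X^*$ is eventually discarded, and at that time $b<f^*+\zeta+\epsilon$. Since $F(\hat x)\le b$, we conclude that $f(\hat x)\le f^*+\epsilon+2\zeta$. \qed

\subsection{Proof of Theorem~\ref{thm:john}}\label{sec:pjohn}

We need a version of the volume reduction of~\cite{tke} for cuts that miss the center.

\begin{lemma}\label{lem:vol}
Let $K$ be in John position and let $e$ be a unit vector. Any ellipsoid contained in $K\cap\{x:\langle e,x\rangle\le1/3\}$ has volume at most $\exp(-1/50)\,\mathrm{vol}(\B(1))$.
\end{lemma}

\paragraph{Step 1: The algorithm.} Set $\epsilon=2^{25}d^2\zeta$, and assume again that $\epsilon\le1$. Set
$$\rho_j=\frac1{10(j+1)^2},\qquad t_j=\frac{\rho_j^2}{64d},\qquad\lambda_j=\frac{t_j^2}{\rho_j^2}.$$
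Start from $K=\X$, and repeat the following $T=\lceil50d\log(2/\zeta)\rceil+1$ times.
\begin{enumerate}
\item Choose coordinates in which $K$ is in John position, and let $W=\{\pm v_i\}$ as in~\eqref{eq:john}. Query $z_0=0$. Let $b$ be the smallest value seen so far, and $\ell=b-\epsilon$.
\item For $j=0,1,\dots$, run $\Climb$ from $z_j$. The states are points, the steps are $V=t_jW$, the penalty is $\|z-z_j\|^2/\rho_j^2$, and the parameters are $\lambda_j$ and $\Delta_j=F(z_j)-\ell$. If the output is high, call it $z_{j+1}$ and continue. If it is flat, call it $z$ and go on to 3.
\item Take an admissible slope $g$ at $z$. If $g\ne0$, replace $K$ by $K\cap\{x:\langle g,x-z\rangle\le0\}$. If $g=0$, discard all of $K$ and stop.
\end{enumerate}
The output $\hat x$ is the queried point where $F$ is smallest.

Condition~\eqref{eq:pen} holds with equality. The points queried in stage $j$ are within $\rho_j+t_j\le2\rho_j$ of $z_j$, and $\sum_j2\rho_j=\pi^2/30<1/3$. So all queries lie in $\B(1/3)\subset K$. Moreover~\eqref{eq:stages} holds as before. Stage $j$ makes at most $Cd^4(j+1)^4$ queries, which gives the announced budget.

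\paragraph{Step 2: The cuts are valid.} Let $x\in K$. By~\eqref{eq:john}, we have $x=\sum_ic_i\langle x,v_i\rangle v_i$, as well as $\sum_ic_i\langle x,v_i\rangle=0$ and $\sum_ic_i=d$. Hence
$$\|x\|_W\le\sum_ic_i|\langle x,v_i\rangle|=2\sum_ic_i\max(\langle x,v_i\rangle,0)\le2d.$$
So in the last stage, with $\beta=4\lambda_j\Delta_j+4\zeta$, every $x\in K$ satisfies
$$\beta\|x-z\|_V\le\frac{4d\beta}{t_j}=\frac{\Delta_j}4+102400\,(j+1)^4d^2\zeta.$$
This is at most $\Delta_j/2$ as soon as
\begin{equation}\label{eq:cond}
2^{19}(j+1)^4d^2\zeta\le\Delta_j,
\end{equation}
which holds because $(j+1)^4\le2^{j+6}$ and $\Delta_j\ge2^j\epsilon$. By Lemma~\ref{lem:flat}, any discarded point therefore satisfies $f(x)\ge\ell+\Delta_j/2-\zeta>\ell$.

\paragraph{Step 3: Conclusion.} Since $\|z\|\le1/3$, each cut multiplies the volume of the John ellipsoid by at most $\exp(-1/50)$, by Lemma~\ref{lem:vol}. After $T$ cuts, this volume is smaller than that of the ball $\mathcal X^*$ of Subsection~\ref{sec:pmain}. So a point of $\mathcal X^*$ has been discarded, and this is also true if the algorithm stops early. As before, $f(\hat x)\le f^*+\epsilon+2\zeta$. \qed

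\subsection{Proof of Theorem~\ref{thm:lip}}\label{sec:plip}

We first define a set of directions that is also used for Lemma~\ref{lem:frame}. Let $m\le d$ and $k\le d$. Split the coordinates of $\R^m$ into at most $2d/k$ blocks of size at most $k$, and write $y_B$ for the part of $y$ in block $B$. In the unit sphere of each block, take a maximal $1$-separated set. It has at most $3^k$ points, and every unit vector of the block has an inner product of at least $1/2$ with one of them. So its convex hull contains the ball of radius $1/2$ of the block. Let $U$ be the union of these sets and of their opposites. Then
\begin{equation}\label{eq:U}
|U|\le2d\,3^k\qquad\text{and}\qquad\|y\|_U\le2\sum_B\|y_B\|\le2\sqrt{2d/k}\,\|y\|.
\end{equation}

Now take $m=d$, $\epsilon=(2^{11}d\zeta/k)^{1/3}$ and $t=\sqrt{\zeta\epsilon}$. We may assume that $\epsilon\le1/4$, so that $\zeta\le\epsilon/2$ and $t\le\epsilon$. Start from $x_1=0$, and do the following for $i=1,\dots,T=\lceil\epsilon^{-2}\rceil$. Run $\Climb$ from $x_i$ with steps $V=tU$, penalty $\|z-x_i\|^2/\epsilon^2$, $\lambda=\zeta/\epsilon$ and $\Delta=3\epsilon$. Let $z_i$ be its output and $g_i$ an admissible slope at $z_i$. Let $x_{i+1}$ be the projection of $x_i-\epsilon g_i/2$ on $\B(1-2\epsilon)$. At the end, return the queried point where $F$ is smallest. This uses at most $T(1+2d\,3^k(1+\epsilon/\zeta))\le Cd\,3^k/\zeta^2$ queries.

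The points queried in round $i$ are within $2\epsilon$ of $x_i$. So they lie in $\B(1)$, and their observed values exceed $F(x_i)$ by at most $2\epsilon+2\zeta\le\Delta$. The label is thus never high, and $z_i$ is $(V,16\zeta)$-flat. Let $s_i$ be the sub-gradient of Lemma~\ref{lem:flat}. We have $\|s_i\|\le1$, and by~\eqref{eq:U}
$$\|g_i-s_i\|\le16\zeta\cdot2\sqrt{2d/k}\,/\,t=\epsilon.$$
For $x\in\B(1-2\epsilon)$, it follows that
$$f(z_i)-f(x)\le\langle s_i,z_i-x\rangle\le\langle g_i,x_i-x\rangle+4\epsilon\le\frac{\|x_i-x\|^2-\|x_{i+1}-x\|^2}\epsilon+5\epsilon,$$
where the last step uses $\|g_i\|\le2$ and the fact that the projection is a contraction. Averaging over $i$ gives $\min_if(z_i)\le f(x)+6\epsilon$. Choosing $x$ within $2\epsilon$ of a minimiser, we obtain $f(\hat x)\le f^*+8\epsilon+2\zeta\le f^*+9\epsilon$. \qed

\subsection{Proof of Proposition~\ref{prop:low}}\label{sec:plow}

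Set $a=2\epsilon/\rho^2$ and
$$q(x)=\epsilon+a\max_{\xi\in\B(2\rho)}\big(2\langle\xi,x\rangle-\|\xi\|^2\big).$$
We have $q\ge\epsilon$, and the maximum is attained at the projection of $x$ on $\B(2\rho)$.

\paragraph{Step 1: A hidden direction.} Set $x_0=0$. For $u$ uniform on the unit sphere and a fixed unit vector $e$, we have $\mathbb P(|\langle u,e\rangle|>\theta)\le2\exp(-d\theta^2/2)=2/(N+1)^2$, see~\cite[Lemma 2.2]{ball}. By a union bound over $N(N+1)/2$ pairs, there is a unit vector $u$ such that
\begin{equation}\label{eq:u}
|\langle u,x_i-x_j\rangle|\le\theta\|x_i-x_j\|\qquad\text{for all }0\le i,j\le N.
\end{equation}
Let $\xi_i$ be the projection of $x_i$ on $\B(2\rho)$. Set $\eta_i=2\epsilon$ if $\|x_i\|\le\rho$, and $\eta_i=0$ otherwise. Define
$$h_i(x)=\epsilon+a\big(2\langle\xi_i,x\rangle-\|\xi_i\|^2\big)-\eta_i\langle u,x-x_i\rangle,\qquad f=\max(0,h_1,\dots,h_N).$$
The function $f$ is convex, and $f(x_i)\ge h_i(x_i)=q(x_i)$. The gradient of $h_i$ has norm at most $4a\rho=8\epsilon/\rho$ if $\eta_i=0$, and at most $2a\rho+2\epsilon\le6\epsilon/\rho$ otherwise.

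\paragraph{Step 2: The tilts are hidden at the given points.} If $\eta_i=0$, then $h_i\le q$ everywhere. Otherwise $\xi_i=x_i$. In this case take $x_j\ne x_i$, and set $s=\|x_j-x_i\|$ and $\sigma=\theta\rho^2/2\le\rho$. The point $\xi=x_i+\sigma(x_j-x_i)/s$ belongs to $\B(2\rho)$, so that
$$q(x_j)\ge\epsilon+a\big(2\langle x_i,x_j\rangle-\|x_i\|^2\big)+a(2\sigma s-\sigma^2).$$
By~\eqref{eq:u}, we have $\eta_i|\langle u,x_j-x_i\rangle|\le2\epsilon\theta s=2a\sigma s$. Hence $h_i(x_j)\le q(x_j)+a\sigma^2$, and $a\sigma^2=\epsilon\theta^2\rho^2/2$.

\paragraph{Step 3: The function vanishes at $u$.} By~\eqref{eq:u} with $j=0$, we have $\langle\xi_i,u\rangle\le\theta\|\xi_i\|$. If $\eta_i=0$, then $\|\xi_i\|>\rho\ge4\theta$, and
$$h_i(u)\le\epsilon+a\|\xi_i\|(2\theta-\|\xi_i\|)\le\epsilon-a\rho^2/2=0.$$
Otherwise, since $\theta\le\rho/4\le1/4$,
$$h_i(u)\le\epsilon+a\theta^2-2\epsilon(1-\theta\rho)\le\epsilon\big(1+\tfrac18-\tfrac32\big)<0.$$
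So $f(u)=0$. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

\paragraph{Upper bounds.} Take $k=\lfloor(\log n)/8\rfloor$. If $C$ is large enough, then $(\log n)/16\le k\le\sqrt d$. Moreover $e^{4k}\le\sqrt n$, so that the budgets of Theorems~\ref{thm:main} and~\ref{thm:lip} are at most $n$. These theorems give the bounds $C\kappa^2\zeta$ and $C(\kappa\zeta)^{1/3}$, and the regret never exceeds $1$.

\paragraph{Lower bounds.} Assume that $n\ge2$ and $\log(n+2)\le d/64$. This follows from the other hypotheses when $C$ is large. Set $N=n+1$. Then $d^{-1/2}\le\theta\le1/4$, and $\theta^{-2}$ is within a constant factor of $\kappa$.

Suppose that $\epsilon$ and $\rho$ satisfy $\epsilon\theta^2\rho^2/2\le\zeta$. Run a deterministic learner against $q$, and apply Proposition~\ref{prop:low} to her queries and her output. Define $F=q$ at these points, and $F=f$ elsewhere. Then $|F-f|\le\zeta$, the learner behaves in the same way against $F$, and $f(\hat x)\ge\epsilon$. If the domain contains $\B(1)$, then $f^*=0$ and the regret is at least $\epsilon$. It remains to choose the parameters so that $f$ is in the class.
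\begin{enumerate}
\item Put $\X$ in John position, and take $\rho=4\theta$ and $\epsilon=\zeta/(8\theta^4)$. On $\X\subset\B(d)$ we have $f\le2d\cdot2\epsilon/\theta=d\zeta/(2\theta^5)\le1$, since $\zeta\le d^{-4}$.
\item Take $\epsilon=\min\{1/16,\ (\zeta/(128\theta^2))^{1/3},\ \zeta/(8\theta^4)\}$ and $\rho=\max(4\theta,16\epsilon)$. Then $f$ is $1/2$-Lipschitz, so that it takes values in $[0,1]$ on $\B(1)$. \qed
\end{enumerate}

\subsection{Proof of Corollary~\ref{cor:mem}}

Write the points of $\R^{d+1}$ as $(x,\tau)$, and assume without loss of generality that the linear form is $\tau$.

\paragraph{Upper bound.} Let $\varphi(y)=\inf\{s>0:y\in sK\}$, and $f(x)=\varphi(x,1)$ for $x\in\X=\B(R)\subset\R^d$. This function is convex and $1$-Lipschitz, takes values in $[1/R,2R]$, and $\max_K\tau=1/f^*$. A bisection along the ray through $(x,1)$, with $C\log(2R/\zeta)$ calls, gives a value $F(x)\in[f(x),(1+3\zeta)f(x)]$. In particular $(x,1)/F(x)\in K$.

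We run the algorithm of Subsection~\ref{sec:pjohn} with three changes. We use $\ell=(1-\epsilon)b$, where $\epsilon=6\cdot2^{25}d^2\zeta\le1/2$. We take $T=\lceil50d\log(2R^2/\zeta)\rceil+1$. In stage $j$, we define flatness and admissible slopes with the noise level $\zeta_j=3\zeta(b+7\Delta_j)$.

When stage $j$ ends with the label flat, we have $F(z)\le\ell+2\Delta_j$. The neighbours of $z$ have penalty at most $4$, so that $F(z+v)\le F(z)+(\lambda_j+4)\Delta_j\le b+7\Delta_j$. The errors at these points are thus at most $\zeta_j$, and Lemma~\ref{lem:flat} uses no other values of $F$.

We have $2^j\epsilon b\le\Delta_j\le8R$ and $b\ge1/R$. So $j+1\le C\log(2R/\zeta)$, and $\zeta_j\le3\zeta\Delta_j(2^{-j}/\epsilon+7)$. Hence~\eqref{eq:cond} holds with $\zeta_j$ in place of $\zeta$ if $c$ is small enough, and all discarded points satisfy $f>\ell$. Now $\X$ contains a ball of radius $\zeta/(2R)$ on which $f\le f^*+\zeta/R\le(1+\zeta)f^*$. By the choice of $T$, one of its points is discarded. Therefore $(1-\epsilon)F(\hat x)\le(1+\zeta)f^*$, and the point $(\hat x,1)/F(\hat x)$ has the required property.

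\paragraph{Lower bound.} Take $N=n+1$, $\rho=4\theta$ and $\epsilon=\zeta/(8\theta^4)$. Let the oracle accept $(x,\tau)$ if and only if $\|(x,\tau)\|\le2$ and, when $\tau>0$, $\tau(1+q(x/\tau))\le1$. Apply the construction of Subsection~\ref{sec:plow} to the points $x/\tau$ coming from the queries and the output with $\tau>0$, completed arbitrarily to $N$ points. Since $\zeta\le d^{-4}$, we have $\|\nabla h_i\|\le1/2$ and $|h_i(0)|\le7\epsilon\le1$. Let $K=\{\varphi\le1\}$, where
$$\varphi(x,\tau)=\max\Big\{\tfrac12\|(x,\tau)\|,\ \tau,\ \max_i\big[\tau(1+h_i(0))+\langle\nabla h_i,x\rangle\big]\Big\}.$$
For $\tau\le0$, the first term is the largest. For $\tau>0$, the maximum of the other terms is $\tau(1+f(x/\tau))$. So by Proposition~\ref{prop:low}, all the answers given are those of a $\zeta$-membership oracle for $K$. We have $(u,1)\in K$, while the output, if it lies in $K$, has $\tau\le1/(1+\epsilon)$. Finally $\B(1/3)\subset K\subset\B(2)$, and a dilation by $3$ concludes the proof. \qed

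\subsection{Proofs of the technical lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
The set $z+\mathrm{conv}(V)\subset\X$ is a neighbourhood of $z$ in $z+\mathrm{span}(V)$, so the sub-gradient $s$ exists. It is admissible because $\langle s,v\rangle\le f(z+v)-f(z)\le F(z+v)-F(z)+2\zeta$. If $g$ is admissible, then for all $v\in V$
$$\langle g-s,v\rangle=\langle g,v\rangle+\langle s,-v\rangle\le F(z+v)+F(z-v)-2F(z)+4\zeta\le\beta.$$
As $V$ is symmetric, $|\langle g-s,u\rangle|\le\beta\|u\|_V$ on $\mathrm{span}(V)$. Equation~\eqref{eq:L} now follows from $f(x)\ge f(z)+\langle s,x-z\rangle$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:frame}]
Identify the affine hull of $\Cc$ with $\R^m$, where $m\le d$. Consider the blocks $B$ and the set $U$ of~\eqref{eq:U}.

\medskip\noindent\textbf{A variational problem.} Set $\alpha=\|p\|_\Cc^2/k$, and $\psi_x(s)=\int_0^s\min(\alpha s',p(x))\,ds'$ for $x\in\Cc$. For an affine map $Y(x)=Ax+y_0$ of $\R^m$, let
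$$J(Y)=\log|\det A|-\sum_B\E\,\psi_x\big(\|Y_B(x)\|\big).$$
We have $\psi_x(s)\ge p(x)s-p(x)^2/(2\alpha)$. Moreover $Y\mapsto\sum_B\E[p\|Y_B\|]$ is a norm on affine maps, because $p>0$ and $\Cc$ spans $\R^m$ affinely. So $J$ tends to $-\infty$ at infinity, and also near singular matrices $A$. It thus has a maximiser $Y$, with $A$ invertible.

The function $y\mapsto\psi_x(\|y\|)$ is continuously differentiable, with gradient $\min(\alpha,p(x)/\|y\|)\,y$. Define $H(x)\in\R^m$ block by block as
$$H_B(x)=\gamma_B(x)Y_B(x),\qquad\gamma_B(x)=\min\big(\alpha,\ p(x)/\|Y_B(x)\|\big).$$
For any matrix $M$ and vector $e$, the derivative of $J(Y+\tau(MY+e))$ at $\tau=0$ vanishes. This reads $\tr M=\E\langle H,MY+e\rangle$, so that
\begin{equation}\label{eq:foc}
\E H=0\qquad\text{and}\qquad\E[YH^\top]=I.
\end{equation}

\medskip\noindent\textbf{The directions.} Let $W=A^{-1}U$. For $w=A^{-1}v$ with $v\in U$, let $\delta_w=\langle v,H\rangle$. By~\eqref{eq:foc}, we have $\E\delta_w=0$ and $A\,\E[\delta_w(x)x]=\E[\delta_wY]=v$, so that $\E[\delta_w(x)x]=w$. The unit vector $v$ is supported in a single block $B$. Therefore $|\delta_w|\le\|H_B\|\le p$. Using $\gamma_B\le\alpha$ and~\eqref{eq:foc}, we also get
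$$\E\delta_w^2=\E\big[\gamma_B^2\langle v,Y\rangle^2\big]\le\alpha\,\E\big[\langle v,Y\rangle\langle v,H\rangle\big]=\alpha.$$

\medskip\noindent\textbf{The average norm.} For all $s,r\ge0$ we have $rs\le\min(\alpha s^2,rs)+r^2/(4\alpha)$. Apply this with $s=\|Y_B(x)\|$ and $r=p(x)$. The minimum is then $\langle H_B(x),Y_B(x)\rangle$, whose average is the size of the block by~\eqref{eq:foc}. So
$$\E[p\|Y_B\|]\le k+\frac{\|p\|_\Cc^2}{4\alpha}=\frac{5k}4.$$
Finally $A(x-z(p))=Y(x)-\E[pY]$. By~\eqref{eq:U} and the triangle inequality,
$$\E\big[p(x)\|x-z(p)\|_W\big]\le2\sum_B2\,\E[p\|Y_B\|]\le2\cdot\frac{2d}k\cdot\frac{5k}2=10d.\qedhere$$
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:climb}]
Write $F_0=F(z(\omega_0))$. After $i$ moves, the current state satisfies $F(z(\omega))\ge G(\omega)\ge F_0+i\lambda\Delta$. If the loop is entered at this state, then $F(z(\omega))\le F_0+\Delta$. This implies both $i\le1/\lambda$ and $\Delta\Phi(\omega)=F(z(\omega))-G(\omega)\le\Delta$. So the routine is well defined, and all claims but the last follow.

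If the label is flat, then $G(\omega^v)+G(\omega^{-v})-2G(\omega)<2\lambda\Delta$ for all $v\in V(\omega)$. Adding $\Delta$ times~\eqref{eq:pen} gives $F(z+v)+F(z-v)-2F(z)\le4\lambda\Delta$ at $z=z(\omega)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:vol}]
Write the ellipsoid as $y+(I+M)\B(1)$, where $M$ is symmetric with eigenvalues $\nu_1,\dots,\nu_d>-1$. Write $\|M\|_F$ for its Frobenius norm. The point $y+(I+M)v_i$ lies in $K$, so~\eqref{eq:john} gives
$$\langle y,v_i\rangle+v_i^\top Mv_i\le0.$$
Summing with the weights $c_i$ gives $\tr M\le0$. Summing with the non-negative weights $c_i(1-\langle e,v_i\rangle)$ gives
$$\langle y,e\rangle\ge\tr M-\sum_ic_i\langle e,v_i\rangle v_i^\top Mv_i\ge\tr M-\|M\|_F.$$
Here we used the Cauchy--Schwarz inequality, with $\sum_ic_i\langle e,v_i\rangle^2=1$ and $\sum_ic_i\|Mv_i\|^2=\|M\|_F^2$. The point $y+(I+M)e$ lies in the half-space, so $\langle y,e\rangle+1-\|M\|_F\le1/3$. Together,
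\begin{equation}\label{eq:M}
2\|M\|_F-\tr M\ge2/3.
\end{equation}
Suppose that $\log\det(I+M)\ge-1/50$. Then $\tr M\ge-1/50$, and $\sum_i(\nu_i-\log(1+\nu_i))\le1/50$ because $\tr M\le0$. Since $\nu-\log(1+\nu)\ge\min(\nu^2,1)/4$, we get $\|M\|_F^2\le4/50$. So the left-hand side of~\eqref{eq:M} is less than $0.6$, a contradiction.
\end{proof}

\end{document}
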